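# Tax-minimizing strategies in the sequential Clarke mechanism

Claude

*Autonomous unpublished manuscript*

**Abstract.** Apt and Estévez-Fernández call a strategy in the sequential Clarke mechanism dominant if it is a best response to all fixed announcements of the other players. We study these strategies for finitely many decisions and compact convex type sets. Suppose that each type set, taken up to additive constants, is closed under pointwise minimum. We construct one vector of dominant strategies that, at every joint type without ties, minimizes the tax of every player among all such vectors. Every other compact convex type set occurs in a problem where this is impossible. For $n$ players who value $m$ projects in $[0,1]$, the worst-case fraction of the total tax that can be saved is $\Theta(1/n+1/\sqrt m)$, both on average over the orders of the players and in the best order.

## 1 Introduction

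### 1.1 Motivation

The taxes collected by the Clarke mechanism are lost to the players. When types are announced one after another, a player can sometimes see that a false announcement will not affect the decision. He can then use it to lower the taxes of others. Apt and Estévez-Fernández [2007] showed how to do this in three public project problems. Their players tell the truth until the decision is certain, and afterwards support that decision as strongly as they can.

Waiting for certainty can be costly. Suppose that four players, in the order in which they speak, value three projects at

$$(10,10,0),\qquad (0,0,8),\qquad (0,0,0),\qquad (1,0,0).$$

The first three can announce values in $[0,10]$ and the last one values in $[0,1]$. The choice between the first two projects stays open until the end, so under the above rule all announcements are truthful. The first project wins and player 1 pays a tax of 7. Yet player 3 already knows that the third project cannot win. By announcing $(10,10,0)$ he leaves the decision unchanged and removes the tax.

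This raises three questions. Is there a way of announcing that is best for all players at once? For which type sets does it exist? How much does it save?

### 1.2 Minimizing all taxes at once

We consider finitely many decisions and compact convex type sets. A type is a vector with one value for each decision. A type set is *min-closed* if, after all constant shifts of its elements are added to it, it is closed under pointwise minimum. Examples are boxes, all type sets for two decisions, and suitably bounded sets of concave or monotone valuations.

We prove the following.

1. **Existence** (Theorem 5.3). For min-closed type sets there is an explicit vector $s^*$ of dominant strategies with two properties. At every *regular* joint type it maximizes social welfare among all vectors of dominant strategies. If moreover the efficient decision is unique, it minimizes the tax of each player. Every joint type without ties is regular, and for boxes with nonempty interior all joint types are regular.

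2. **Necessity** (Theorem 6.1). Take any compact convex type set that is not min-closed. There is a problem in which one player has this set, the others have translates of the unit cube, and no vector of dominant strategies has the second property.

3. **Size of the saving** (Theorem 8.1). Let $n\ge2$ players value $m\ge2$ projects in $[0,1]$. In a uniformly random order, the expected fraction of the total tax saved by $s^*$ is $\Theta(1/n+1/\sqrt m)$ in the worst case. It is $(1+o(1))/\sqrt m$ when $m\to\infty$ and $n/\sqrt m\to\infty$. The same estimates hold when the best order is chosen with knowledge of all types.

Throughout, *dominant* has the meaning given to it by Apt and Estévez-Fernández [2007]: the later announcements are arbitrary, but are held fixed when a player compares his options. Subsequent papers call such strategies *optimal*. They need not be best responses when later players react to a deviation.

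### 1.3 Related work

Theorems 7.2, 8.2 and 9.2 of Apt and Estévez-Fernández [2007] concern the announcement of a single player in three specific problems. They apply only when his strategy departs from the truth. Theorem 5.3 has no such condition and compares whole vectors of strategies. For three projects, the vector proposed in that paper can leave a total tax linear in $n$ where $s^*$ leaves none (Example 7.1).

The closest later result is Theorem 4 of Apt and Estévez-Fernández [2009]. It gives a welfare-maximizing vector for a single project of cost $c$ with values in $[0,c]$. The existence of such a vector is a special case of Theorem 5.3(i). Their Theorem 3 states that in the same problem some order of the players always removes all taxes. Theorem 8.1 shows that with many players and many projects even the best order may remove only a vanishing fraction.

Apt and Markakis [2008] found welfare-maximizing vectors for the single-item Vickrey and Bailey–Cavallo auctions. Their Vickrey strategy also maximizes the utility of each other player when those players are truthful. They allow unbounded type sets, and the first example of the 2007 paper allows unbounded and nonconvex ones. We do not treat such sets.

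A separate line of research keeps the announcements simultaneous and modifies the taxes. See Cavallo [2006], Guo, Markakis, Apt and Conitzer [2013], and Guo [2026]. Here the Clarke mechanism is left unchanged.

Several of our tools have earlier sources. Lemma 3.1 adapts the connectedness argument behind the uniqueness of Groves transfers, see Holmström [1979]. The link between least elements and closure under minimum is classical, see Cottle and Veinott [1972]. Min-closedness is tropical convexity in the sense of Develin and Sturmfels [2004], which Crowell and Tran [2016] applied to incentive compatibility. The use of finite planes in Section 8 is borrowed from quorum systems, where the same square root appears, see Maekawa [1985] and Naor and Wool [1998].

### 1.4 Plan of the paper

Section 2 fixes the notation. Section 3 identifies a part of the true type that every dominant strategy has to reveal. Section 4 characterizes the type sets in which the remaining part can be chosen in a best way. The existence and necessity theorems follow in Sections 5 and 6. The last two sections deal with choosing one of several projects.

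## 2 Preliminaries

Let $D$ be a set of $m\ge 2$ ***decisions*** and let $1,\dots,n$ be the players, where $n\ge2$. For $x\in\mathbb R^D$ we write $\max x$ for its largest coordinate and $A(x)$ for the set of decisions at which it is attained. For a real $c$, the vector $x+c$ results from adding $c$ to every coordinate. Vectors are compared coordinatewise. The indicator vector of $L\subseteq D$ is $\mathbf 1_L$, and $\mathbf 1_d:=\mathbf 1_{\{d\}}$. For a real $a$ we put $a^+:=\max(a,0)$.

Player $i$ has a nonempty compact convex ***type set*** $\Theta_i\subseteq\mathbb R^D$. If his type is $\theta_i$, he values decision $d$ at $\theta_i(d)$. The elements of $\Theta:=\Theta_1\times\dots\times\Theta_n$ are ***joint types***. A decision in $A(\sum_k\theta_k)$ is ***efficient*** for $\theta$. We fix a rule $f:\Theta\to D$ that always selects an efficient decision. It may break ties in any way.

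For $y\in\Theta$ and $d\in D$ let

$$\tau_j(y,d):=\max_{e\in D}\sum_{k\ne j}\bigl(y_k(e)-y_k(d)\bigr).$$

When $y$ is announced, the ***Clarke mechanism*** takes the decision $f(y)$ and charges player $j$ the ***tax*** $\tau_j(y):=\tau_j(y,f(y))\ge0$. His utility is $\theta_j(f(y))-\tau_j(y)$. The ***total tax*** is $T(y):=\sum_j\tau_j(y)$, and the ***social welfare*** is the sum of the utilities.

Write $x\preceq_d x'$ if $x-x(d)\le x'-x'(d)$. This says that $x$ favours $d$ over each other decision at least as much as $x'$ does.

**Note 2.1.** *Let $w,y\in\Theta$ and let $d$ be efficient for $y$.*

*(i) $T(y)=\sum_j\tau_j(y,d)$.*

*(ii) If $w_k\preceq_d y_k$ for all $k$, then $d$ is efficient for $w$ and $\tau_j(w,d)\le\tau_j(y,d)$ for all $j$.*

**Proof.** We have $\sum_j\tau_j(y,d)=\sum_j\max\sum_{k\ne j}y_k-(n-1)\sum_k y_k(d)$, which is the same for all efficient $d$. Part (ii) follows by adding the assumed inequalities. □

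In the ***sequential*** mechanism the players announce in the order $1,\dots,n$. A ***strategy*** of player $i$ is a function $s_i:\Theta_1\times\dots\times\Theta_i\to\Theta_i$ of the earlier announcements and his own type. A vector $s$ of strategies and a joint type $\theta$ produce the announcements $y=[s,\theta]$, where $y_i:=s_i(y_1,\dots,y_{i-1},\theta_i)$.

The strategy $s_i$ is ***dominant*** if, for every $\theta\in\Theta$, the announcement $s_i(\theta_1,\dots,\theta_i)$ maximizes the utility of player $i$ of type $\theta_i$ when the others announce $\theta_{-i}$. His utility from announcing $x$ is

$$\sum_k\theta_k\bigl(f(x,\theta_{-i})\bigr)-\max\sum_{k\ne i}\theta_k .$$

The second term does not depend on $x$, and $x=\theta_i$ maximizes the first. So $s_i$ is dominant if and only if

$$f\bigl(s_i(\theta_1,\dots,\theta_i),\theta_{-i}\bigr)\in A\Bigl(\sum_k\theta_k\Bigr)\quad\text{for all }\theta\in\Theta. \tag{1}$$

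In particular, truth-telling is dominant.

## 3 What dominant strategies must reveal

Let $F_i:=\Theta_{i+1}+\dots+\Theta_n$ be the set of possible sums of the announcements after stage $i$, with $F_n:=\{0\}$. For $q\in\mathbb R^D$ define the set of ***live*** decisions

$$\Lambda_i(q):=\{d\in D\mid A(q+z)=\{d\}\text{ for some }z\in F_i\}.$$

A set $L\subseteq D$ is an ***$i$-cover*** of $q$ if it meets $A(q+z)$ for every $z\in F_i$. Every $i$-cover of $q$ is nonempty and contains $\Lambda_i(q)$. Neither notion changes when a constant is added to $q$.

Given a joint type $\theta$, we write

$$P_i:=\theta_1+\dots+\theta_i,\qquad L_i:=\Lambda_i(P_i).$$

Since $\theta_{i+1}+F_{i+1}\subseteq F_i$, we have $L_1\supseteq\dots\supseteq L_n$.

We begin with a single stage.

**Lemma 3.1.** *Let $s_i$ be dominant, let $y_i=s_i(y_1,\dots,y_{i-1},x)$, and put $p:=y_1+\dots+y_{i-1}$. There is a real $c$ with the following property. For all later announcements $z_{i+1},\dots,z_n$, with sum $z$ and resulting decision $d:=f(y_1,\dots,y_i,z_{i+1},\dots,z_n)$,*

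$$\max(p+y_i+z)-\max(p+x+z)=y_i(d)-x(d)=c .$$

**Proof.** The decision $d$ attains the first maximum by the choice of $f$, and the second by (1). This gives the first equality. So the left-hand side takes only finitely many values. It is a continuous function on the connected set $\Theta_{i+1}\times\dots\times\Theta_n$ (a single point if $i=n$), and hence is constant. □

A player sees the earlier announcements and not the earlier types. Nevertheless, the restrictions on him can be expressed through the true types alone.

**Lemma 3.2.** *Let $s$ be a vector of dominant strategies, $\theta\in\Theta$, $y:=[s,\theta]$ and $Y_i:=y_1+\dots+y_i$. Then $f(y)$ is efficient for $\theta$. Moreover, there are reals $c_1,\dots,c_n$ such that for all $i$*

*(i) $\max(Y_i+z)=\max(P_i+z)+c_1+\dots+c_i$ for all $z\in F_i$,*

*(ii) $y_i=\theta_i+c_i$ on $L_i\cup\{f(y)\}$.*

**Proof.** Let $c_i$ be the constant of Lemma 3.1 at stage $i$, and put $Y_0:=0$. For $z\in F_i$ we have

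$$\max(Y_i+z)=\max(Y_{i-1}+\theta_i+z)+c_i .$$

As $\theta_i+z\in F_{i-1}$, part (i) follows by induction.

Lemma 3.1 also gives $y_i=\theta_i+c_i$ at $f(y)$, for every $i$. So $Y_n$ and $P_n$ differ by $\sum_ic_i$ at $f(y)$. By (i) their maxima differ by the same amount. Since $f(y)\in A(Y_n)$, we get $f(y)\in A(P_n)$, which is the claim about efficiency.

Finally, let $e\in L_i$. Choose $z_{i+1},\dots,z_n$ so that $e$ is the only efficient decision for $(\theta_1,\dots,\theta_i,z_{i+1},\dots,z_n)$. Apply the claim about efficiency to this joint type, with the strategies $s_1,\dots,s_i$ followed by truth-telling. It yields $f(y_1,\dots,y_i,z_{i+1},\dots,z_n)=e$. By Lemma 3.1, $y_i(e)=\theta_i(e)+c_i$. □

Thus each player has to report the true differences between his values for the live decisions. To show that he is free to lower the other values, we must exclude ties that the last player cannot break.

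Call $\theta$ ***regular*** if for all $d\ne e$ there is $z\in\Theta_n$ with $(P_{n-1}+z)(d)\ne(P_{n-1}+z)(e)$. There are two simple sufficient conditions.

- If $\theta$ has no ties, that is, the coordinates of $P_n$ are distinct, then $\theta$ is regular.
- If no difference $z(d)-z(e)$ with $d\neq e$ is constant on $\Theta_n$, then every joint type is regular. This is the case when $\Theta_n$ has nonempty interior.

**Lemma 3.3.** *If $\theta$ is regular and $i<n$, then $L_i$ is an $i$-cover of $P_i$.*

**Proof.** For $d\ne e$ consider the set of $z\in F_i$ with $(P_i+z)(d)\ne(P_i+z)(e)$. It is open in $F_i$. It is nonempty, because $\theta$ is regular and $F_i\supseteq\theta_{i+1}+\dots+\theta_{n-1}+\Theta_n$. It is dense in the convex set $F_i$, because a segment starting in it has at most one point outside it.

So the $z$ for which $P_i+z$ has distinct coordinates are dense in $F_i$. For these $z$ the maximum of $P_i+z$ is attained in $L_i$. By continuity the same holds for all $z\in F_i$. □

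## 4 Min-closed type sets

Let $X\subseteq\mathbb R^D$ be nonempty, compact and convex. Then $\widehat X:=\{x+c\mid x\in X,\ c\in\mathbb R\}$ is closed and convex. We call $X$ ***min-closed*** if the coordinatewise minimum of any two elements of $\widehat X$ lies in $\widehat X$.

For $x\in\widehat X$ and nonempty $L\subseteq D$ define the ***fibre***

$$X(x,L):=\{y\in\widehat X\mid y=x\text{ on }L\}.$$

It contains $x$ and is convex. It is also compact, since for $d\in L$ it is a closed subset of $\{u-u(d)+x(d)\mid u\in X\}$.

**Lemma 4.1.** *$X$ is min-closed if and only if each of its fibres has a least element.*

**Proof.** If $X$ is min-closed, each fibre is closed under minimum. An element of the fibre with the smallest sum of coordinates is then least.

Conversely, assume that all fibres have least elements. Let $w$ be the minimum of $x,x'\in\widehat X$. Among the elements of $\widehat X$ that are $\ge w$, choose $z$ with the smallest sum of coordinates. The set $L:=\{d\mid z(d)=w(d)\}$ is nonempty, since otherwise we could subtract a positive constant from $z$. Let $z'$ be the least element of $X(z,L)$. For small $\varepsilon>0$ the vector $z+\varepsilon(z'-z)$ lies in $\widehat X$ and between $w$ and $z$. Hence $z'=z$.

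We claim that every $u\in\widehat X$ with $u\ge z$ on $L$ satisfies $u\ge z$. Applied to $x$ and $x'$, this gives $w\ge z$, so that $w=z\in\widehat X$.

Suppose that the claim fails. Take a counterexample $u$ for which $J:=\{d\in L\mid u(d)=z(d)\}$ is as large as possible. Then $J\ne\emptyset$, since subtracting $\min_{d\in L}(u(d)-z(d))$ from $u$ gives another counterexample. Also $J\neq L$, since $z$ is least in $X(z,L)$.

Let $v$ be the least element of $X(z,J)$. Then $v\le z$ and $v\le u$. Put

$$\lambda:=\max_{d\in L\setminus J}\frac{z(d)-v(d)}{u(d)-v(d)}\in[0,1),\qquad u':=v+\lambda(u-v)\in\widehat X .$$

We have $u'\ge z$ on $L$ and $u'\le u$, so $u'$ is a counterexample too. It agrees with $z$ on $J$ and at a point of $L\setminus J$. This contradicts the choice of $u$. □

**Example 4.2.** Suppose that $\widehat X$ is defined by inequalities of the form $y(d)\ge\varphi(y)$, with each $\varphi$ nondecreasing. The minimum of two solutions is then a solution, so $X$ is min-closed. This covers the following cases.

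- *Two decisions.* For any $X$, the set $\widehat X$ is given by an upper and a lower bound on the difference of the two coordinates.
- *Boxes* $\prod_d[\ell_d,r_d]$. The inequalities are $y(d)\ge y(e)+\ell_d-r_e$.
- *A fixed budget of points*, $X=\{x\ge0\mid\sum_dx(d)=1\}$. The inequalities are $y(d)\ge(\sum_ey(e)-1)/m$.
- *Levels $1,\dots,m$ of a public good*, with $x(1)=0$ and nonincreasing marginal values in $[0,1]$. The inequalities are $y(1)\ge y(2)-1$, $y(m)\ge y(m-1)$, and $y(d)\ge\frac12(y(d-1)+y(d+1))$ for $1<d<m$.
- *Combinatorial auctions*, with all monotone valuations in $[0,1]$ that vanish on the empty bundle. The inequalities are $y(d)\ge y(e)-1$ for all allocations $d,e$, and $y(d)\ge y(e)$ whenever the player's bundle in $d$ contains his bundle in $e$.

In contrast, the set of valuations of three levels with *nondecreasing* marginal values in $[0,1]$ is not min-closed. Here $\widehat X$ contains $(0,1,2)$ and $(1,1,1)$, but not $(0,1,1)$. □

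## 5 Minimizing taxes

In this section all type sets are min-closed. For $x\in\Theta_i$ and nonempty $L\subseteq D$, let $x^L$ be the least element of $\Theta_i(x,L)$. Then $x^L\le x$, with equality on $L$. Moreover,

$$\text{if } y\in\Theta_i\text{ and }y-x\text{ is constant on }L,\text{ then }x^L\preceq_d y\text{ for all }d\in L. \tag{2}$$

Indeed, a shift of $y$ lies in the fibre. By *announcing $x^L$* we mean announcing a fixed element of $\Theta_i$ that differs from $x^L$ by a constant.

We now define the strategy $s_i^*$. Let $x$ be the type of player $i$, and let $q$ be the sum of $x$ and the earlier announcements.

- If $i<n$, put $L:=\Lambda_i(q)$. Announce $x^L$ if $L$ is an $i$-cover of $q$, and announce $x$ otherwise.
- If $i=n$, announce $x^{\{d\}}$, where $d\in A(q)$ is chosen so that the resulting total tax is smallest.

**Theorem 5.1.** *For min-closed type sets, each strategy $s_i^*$ is dominant.*

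**Proof.** A truthful announcement satisfies (1). In all other cases player $i$ announces $x^L$ for an $i$-cover $L$ of $q$. Let $p:=q-x$ and $z\in F_i$. We have $p+x^L+z\le q+z$, with equality on $L$, and the maximum of $q+z$ is attained in $L$. Hence $A(p+x^L+z)\subseteq A(q+z)$, which gives (1). □

We first compare the announcements of one player, keeping the others fixed.

**Theorem 5.2.** *Assume that the type sets are min-closed. Let $\theta$ be regular, with a unique efficient decision $d$. Then*

$$\tau_j\bigl(s_i^*(\theta_1,\dots,\theta_i),\theta_{-i}\bigr)\le\tau_j(x,\theta_{-i})\quad\text{for all }j$$

*in each of the following cases:*

*(i) $x=s_i(\theta_1,\dots,\theta_i)$ for some dominant strategy $s_i$,*

*(ii) $L_i=\{d\}$, and $x\in\Theta_i$ is any type with $f(x,\theta_{-i})=d$.*

**Proof.** We have $\{d\}=L_n\subseteq L_i$. Under $s_i^*$ player $i$ announces $\theta_i^{L_i}$, by Lemma 3.3 if $i<n$ and by definition if $i=n$. The vector $x-\theta_i$ is constant on $L_i$. In case (i) this is Lemma 3.2 with all other players truthful, and in case (ii) it is trivial. So $\theta_i^{L_i}\preceq_d x$ by (2). Both announcements lead to the decision $d$, and Note 2.1(ii) applies. □

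Case (ii) is the situation studied by Apt and Estévez-Fernández [2007], in which the decision is already certain. Our main result lets all players change their strategies together.

**Theorem 5.3.** *Assume that the type sets are min-closed. Let $\theta$ be regular and let $s$ be any vector of dominant strategies.*

*(i) $T([s^*,\theta])\le T([s,\theta])$, and the social welfare under $s^*$ is at least that under $s$.*

*(ii) If $\theta$ has a unique efficient decision, then $\tau_j([s^*,\theta])\le\tau_j([s,\theta])$ for every player $j$.*

**Proof.** Put $y^*:=[s^*,\theta]$ and $y:=[s,\theta]$. Let $c_i$ and $Y_i$ be as in Lemma 3.2 for $s$.

*Step 1. Under $s^*$, each player $i<n$ announces $\theta_i^{L_i}$.*

We use induction on $i$. Up to a constant, the vector that player $i$ computes is

$$q_i:=\theta_1^{L_1}+\dots+\theta_{i-1}^{L_{i-1}}+\theta_i .$$

Since the sets $L_k$ decrease, $q_i\le P_i$ with equality on $L_i$. By Lemma 3.3, $L_i$ is an $i$-cover of $P_i$. It is therefore an $i$-cover of $q_i$, and so $\Lambda_i(q_i)\subseteq L_i$. Conversely, if $d\in L_i$ is the unique maximizer of $P_i+z$, then it is the unique maximizer of $q_i+z$. Hence $\Lambda_i(q_i)=L_i$, and the step follows.

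*Step 2. Some $d\in L_{n-1}$ is efficient both for $\theta$ and for $y$.*

Let $e:=f(y)$ and $C:=c_1+\dots+c_{n-1}$. By Lemma 3.2,

$$Y_n=P_{n-1}+y_n+C\ \text{ on }L_{n-1}\cup\{e\},\qquad \max Y_n=\max(P_{n-1}+y_n)+C .$$

So an element of $L_{n-1}\cup\{e\}$ maximizes $Y_n$ exactly when it maximizes $P_{n-1}+y_n$. In particular $e$ maximizes $P_{n-1}+y_n$. By Lemma 3.2 it also maximizes $P_{n-1}+\theta_n$.

As $\frac12(y_n+\theta_n)\in\Theta_n$, Lemma 3.3 provides $d\in L_{n-1}$ that maximizes $P_{n-1}+\frac12(y_n+\theta_n)$. When two vectors have a common maximizer, every maximizer of their average maximizes both. So $d$ maximizes both $P_n$ and $P_{n-1}+y_n$, and hence also $Y_n$.

*Step 3. Comparison of the taxes.*

Let $w$ be the vector of announcements that agrees with $y^*$, except that the last player announces $\theta_n^{\{d\}}$. For $i<n$ we have $d\in L_i$, and $y_i-\theta_i$ is constant on $L_i$. So $w_i\preceq_d y_i$ by Step 1 and (2). Taking $L=\{d\}$ in (2) gives $w_n\preceq_d y_n$. By Note 2.1,

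$$\tau_j(w,d)\le\tau_j(y,d)\ \text{ for all }j,\qquad T(w)\le T(y). \tag{3}$$

Define $q_n$ by the formula of Step 1. Then $q_n\le P_n$ with equality at $d$, so $d\in A(q_n)\subseteq A(P_n)$. Thus $w_n$ is among the options compared by $s_n^*$, and $T(y^*)\le T(w)\le T(y)$. By Lemma 3.2, the social welfare under any vector of dominant strategies is $\max P_n$ minus the total tax. This proves (i).

If $A(P_n)=\{d\}$, then $A(q_n)=\{d\}$, so $y^*=w$. Also $f(y^*)=f(y)=d$ by Lemma 3.2. Now (ii) follows from (3). □

So at a joint type as in (ii) the players have no conflict of interest about which dominant strategies to use. Each of them attains his highest utility when all follow $s^*$.

## 6 Necessity of min-closedness

Translates of the cube $Q:=[0,1]^D$ are min-closed. We now show that a single player with a type set that is not min-closed can invalidate Theorem 5.3(ii), even when all other type sets are of this simple form.

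**Theorem 6.1.** *Let $X\subseteq\mathbb R^D$ be nonempty, compact, convex and not min-closed. There is a problem with at most $m+2$ players, one with type set $X$ and the others with translates of $Q$, and a regular joint type $\theta$ with a unique efficient decision, such that the following holds. For every vector $s$ of dominant strategies there are a vector $s'$ of dominant strategies and a player $j$ with*

$$\tau_j([s',\theta])<\tau_j([s,\theta]).$$

**Proof.** By Lemma 4.1 some fibre $\Phi:=X(x,L)$ has no least element. After a shift we may assume that $x\in X$. Let $E:=D\setminus L$, which is nonempty, and fix $d\in L$. Choose $K>1$ such that

$$|u(e)-x(e)|<K-1\quad\text{for all }u\in\Phi,\ e\in E.$$

There are $n:=|E|+3$ players, who speak in the order given in Table 1.

| player $k$ | type $\theta_k$ | type set $\Theta_k$ |
|---|---|---|
| $1$ | $K\mathbf 1_E-x$ | $\theta_k-\mathbf 1_L+Q$ |
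| $j_e$, one for each $e\in E$ | $-2K\mathbf 1_e$ | $\theta_k-\mathbf 1_L+Q$ |
| $n-1$ | $x$ | $X$ |
| $n$ | $\mathbf 1_d$ | $Q$ |

*Table 1: The players in the proof of Theorem 6.1*

We have $P_{n-1}=-K\mathbf 1_E$ and $P_n=\mathbf 1_d-K\mathbf 1_E$. So $d$ is the unique efficient decision and $L_{n-1}=L$. The joint type is regular because $\Theta_n=Q$.

Let $s$ be a vector of dominant strategies and $y:=[s,\theta]$. By Lemma 3.2, $f(y)=d$ and some shift $u$ of $y_{n-1}$ lies in $\Phi$. Since $u$ is not least, there are $u'\in\Phi$ and $e\in E$ with $u'(e)<u(e)$. For $k\ne n-1$ the type sets force $y_k(e)\ge\theta_k(e)$ and $y_k(d)\le\theta_k(d)$. Hence

$$\tau_{j_e}(y)\ge\sum_{k\ne j_e}\bigl(y_k(e)-y_k(d)\bigr)\ge K-1+u(e)-x(e). \tag{4}$$

Let $s'$ be truth-telling, with one exception: player $n-1$ of type $x$, after the announcements $\theta_1,\dots,\theta_{n-2}$, announces a shift of $u'$ that lies in $X$. Up to a constant, the first $n-1$ announcements then add up to $-K\mathbf 1_E+u'-x$. This vector, like $P_{n-1}$, is $0$ on $L$ and less than $-1$ on $E$. So after any $z\in Q$ is added, the two vectors have the same maximizers. By (1), $s'$ consists of dominant strategies.

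Under $s'$, the announcements of the players other than $j_e$ add up, again up to a constant, to

$$\mathbf 1_d-K\mathbf 1_E+2K\mathbf 1_e+u'-x .$$

This vector equals $1$ at $d$, equals $K+u'(e)-x(e)>1$ at $e$, and is at most $0$ elsewhere. So player $j_e$ pays $K-1+u'(e)-x(e)$, which is less than the bound in (4). □

Consider now any class of nonempty compact convex subsets of $\mathbb R^D$ that includes the translates of $Q$. By Theorems 5.3 and 6.1, a vector of dominant strategies with property 5.3(ii) exists in all problems with type sets from this class if and only if all its members are min-closed.

## 7 Example: choosing a project

Let $D$ be a set of projects and $\Theta_i=\prod_{d}[0,r_{id}]$, with all $r_{id}>0$. These sets are min-closed and every joint type is regular. The later announcements most favourable to $d$ give it the highest values and give all other projects zero. Therefore

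$$\Lambda_i(q)=\Bigl\{d\ \Big|\ q(d)+\sum_{j>i}r_{jd}>q(e)\text{ for all }e\ne d\Bigr\}.$$

For a type $x$ and a nonempty set $L$ put $\gamma:=\min_{d\in L}(r_{id}-x(d))$. Announcing $x^L$ amounts to announcing

$$y(d):=\begin{cases}x(d)+\gamma&\text{if }d\in L,\\ 0&\text{otherwise.}\end{cases}$$

Indeed, no type that differs from $x$ by a constant on $L$ can be higher on $L$ or lower outside it. So a player $i<n$ raises all live projects by the largest common amount and gives the others zero.

**Example 7.1.** We return to the four players of Section 1.1. Table 2 compares $s^*$ with the strategies of Apt and Estévez-Fernández [2007, Theorem 9.1], under which all announcements are truthful here.

| player | type | type set | tax under the earlier strategies | announcement under $s^*$ | tax under $s^*$ |
|---|---|---|---|---|---|
| 1 | $(10,10,0)$ | $[0,10]^3$ | 7 | $(10,10,0)$ | 0 |
| 2 | $(0,0,8)$ | $[0,10]^3$ | 0 | $(2,2,10)$ | 0 |
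| 3 | $(0,0,0)$ | $[0,10]^3$ | 0 | $(10,10,0)$ | 0 |
| 4 | $(1,0,0)$ | $[0,1]^3$ | 0 | $(1,0,0)$ | 0 |

*Table 2: Taxes when the first project is chosen*

Now place $k$ pairs of players in front, each pair with types $(10,10,0)$ and $(0,0,10)$ and type sets $[0,10]^3$. All projects are live when these players speak, so they are truthful under both vectors. The differences between the final totals do not change. Under the earlier strategies each player of type $(10,10,0)$ pays 7, for a total of $7(k+1)$. Under $s^*$ nobody pays. □

## 8 The fraction of the tax that can be saved

We now take $\Theta_i=[0,1]^D$ for all $i$ and let the order of the players vary. For an order $\pi$, let $T_\pi(\theta)$ be the total tax under $s^*$. By Theorem 5.3(i), it is the least total tax that dominant strategies can achieve in this order. Truth-telling gives $T(\theta)$. Define

$$\rho(n,m):=\inf_\theta\Bigl(1-\frac{\mathbb E_\pi T_\pi(\theta)}{T(\theta)}\Bigr),\qquad \bar\rho(n,m):=\inf_\theta\Bigl(1-\frac{\min_\pi T_\pi(\theta)}{T(\theta)}\Bigr).$$

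The infima range over the joint types with $T(\theta)>0$, and the expectation refers to a uniformly random order.

**Theorem 8.1.** *For all $n,m\ge2$,*

$$\max\Bigl\{\frac1n,\ \frac1{1+\sqrt{m-1}}-\frac2n\Bigr\}\le\rho(n,m)\le\bar\rho(n,m)\le\frac8{\sqrt m}+\frac4n .$$

*In particular, both quantities are $\Theta(1/n+1/\sqrt m)$. If $m\to\infty$ and $n/\sqrt m\to\infty$, both are $(1+o(1))/\sqrt m$.*

We prove the two directions in separate lemmas.

**Lemma 8.2.** *The first inequality of Theorem 8.1 holds.*

**Proof.** Fix $\theta$ with $T:=T(\theta)>0$, and let $d:=f(\theta)$. Below, $e$ ranges over $D\setminus\{d\}$. Put

$$g_j(e):=\theta_j(d)-\theta_j(e),\quad M_e:=\sum_jg_j(e)\ge0,\quad \delta_j:=1-\theta_j(d),\quad \Delta:=\sum_j\delta_j .$$

Then $-\delta_j\le g_j(e)\le1-\delta_j$. Under truth-telling player $j$ pays

$$t_j:=\max_e\bigl(g_j(e)-M_e\bigr)^+\le1 .$$

Suppose that player $i$ is last and announces $\mathbf 1_d$, while the others are truthful. Since $\mathbf 1_d$ is a shift of $\theta_i^{\{d\}}$, the proof of Theorem 5.1 shows that these announcements arise from dominant strategies. By Note 2.1 we may compute the total tax using $d$. The term of player $i$ is $t_i$, and that of $j\ne i$ is

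$$t_{ij}:=\max_e\bigl(g_i(e)+g_j(e)-1-M_e\bigr)^+ .$$

Let $R:=\sum_{i\ne j}t_{ij}$, summed over ordered pairs. Each player is last with probability $1/n$, so $\mathbb E_\pi T_\pi(\theta)\le(T+R)/n$. The fraction saved is therefore at least $\sigma/n$, where

$$\sigma:=n-1-\frac RT=\frac1T\sum_j\sum_{i\ne j}(t_j-t_{ij}).$$

*First estimate.* As $g_i(e)-1\le-\delta_i$, we have $t_{ij}\le(t_j-\delta_i)^+$. Hence

$$t_j-t_{ij}\ge\min(t_j,\delta_i)\ge t_j\delta_i .$$

Summing gives $\sigma\ge\Delta-1$. Further, if $t_j>0$, then for some $e$

$$t_j=-\sum_{i\ne j}g_i(e)\le\sum_{i\ne j}\delta_i,$$

so $\sum_{i\ne j}\min(t_j,\delta_i)\ge t_j$. This gives $\sigma\ge1$, and thus $\rho(n,m)\ge1/n$.

*Second estimate.* If $M_e<1$, let

$$u_j(e):=\frac{(g_j(e)-M_e)^+}{1-M_e},$$

and otherwise let $u_j(e):=0$. Then $0\le u_j(e)\le g_j(e)^+\le1$. We also have $\sum_jg_j(e)^+\le M_e+\Delta$. So for every $e$

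$$\sum_ju_j(e)\le\Delta+1 .$$

Suppose that $t_{ij}$ is positive and is attained at $e$. Then $M_e<1$, and both $g_i(e)$ and $g_j(e)$ exceed $M_e$. So

$$t_{ij}=(1-M_e)\bigl(u_i(e)+u_j(e)-1\bigr)\le(1-M_e)\,u_i(e)\,u_j(e).$$

The right-hand side is at most $t_iu_j(e)$, and also at most $t_ju_i(e)$. Hence for all $i\ne j$

$$t_{ij}^2\le t_it_j\sum_eu_i(e)u_j(e).$$

Put $r:=\sqrt{m-1}$. By the Cauchy–Schwarz inequality,

$$R\le\Bigl(\sum_{i,j}t_it_j\Bigr)^{1/2}\Bigl(\sum_e\sum_{i,j}u_i(e)u_j(e)\Bigr)^{1/2}\le T\,r\,(\Delta+1).$$

Since $\Delta\le\sigma+1$, we obtain $\sigma\ge n-1-r(\sigma+2)$. Therefore

$$\sigma\ge\frac{n-1-2r}{1+r}\ge\frac n{1+r}-2 ,$$

as required. □

For the other direction we construct joint types in which, whoever comes last, each other player shares with him a strong dislike of some project that almost wins.

**Lemma 8.3.** *Let $b$ be an integer with $2\le b<n$. Suppose that there are at most $m-1$ sets of players, each of size at most $b$, such that every two players lie in a common set. Then $\bar\rho(n,m)\le b/(n-b)$.*

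**Proof.** Fix $d\in D$. By enlarging and repeating sets we obtain one set $B_e$ of size exactly $b$ for each $e\ne d$. Let $a:=(n-b+\eta)/n$, where $\eta>0$ is so small that $\eta<a<1$. Define

$$\theta_j(d):=a,\qquad \theta_j(e):=\begin{cases}0&\text{if }j\in B_e,\\1&\text{otherwise.}\end{cases}$$

Project $d$ has total value $n-b+\eta$, and every other project has total value $n-b$. So $d$ is the unique efficient decision. Every player lies in some $B_e$, so under truth-telling he pays $a-\eta$.

Take any order, say with player $i$ last, and any vector of dominant strategies. Let $B_e$ be a set containing $i$. The true values of the players other than $i$ add up to $n-b$ for $e$, and to at most $n-b$ for every other project. Adding $\mathbf 1_e$ makes $e$ the unique maximizer, and adding $\theta_i$ does the same for $d$. So $d$ and $e$ are live at every stage before the last. By Lemma 3.2 the decision is $d$, and every player other than $i$ announces his true difference between $e$ and $d$.

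For $j\ne i$ choose $e$ with $i,j\in B_e$. The tax of player $j$ is at least

$$\sum_{k\ne i,j}\bigl(\theta_k(e)-a\bigr)-1=n-b-(n-2)a-1=2a-1-\eta .$$

The tax of player $i$ is at least $n-b-(n-1)a=a-\eta\ge2a-1-\eta$. So in every order the fraction saved is at most $(1-a)/(a-\eta)$. This tends to $b/(n-b)$ as $\eta\to0$. □

**Proof of Theorem 8.1.** The first inequality is Lemma 8.2, and the second is immediate.

For the third we may assume $m\ge4$, since $\bar\rho\le1$. Split the players into $k:=\lfloor\sqrt m\rfloor\ge\sqrt m/2$ classes of size at most $\lceil n/k\rceil$, and take all unions of two classes. There are at most $m-1$ of them. They cover all pairs of players and have size at most $b:=2\lceil n/k\rceil$, where

$$\frac{2b}n\le\frac8{\sqrt m}+\frac4n .$$

If $b\le n/2$, then Lemma 8.3 gives $\bar\rho\le2b/n$. If $b>n/2$, this bound is trivial.

The first inequality also yields $1/n\le\rho$ and $1/(1+\sqrt{m-1})\le3\rho$. This proves the claim about the order of magnitude.

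Now let $m\to\infty$ and $n/\sqrt m\to\infty$. The lower bound is then $(1-o(1))/\sqrt m$. To match it, fix $\varepsilon\in(0,1)$ and let $q$ be the largest prime not exceeding $(1-\varepsilon)\sqrt m$. By the prime number theorem, $q\sim(1-\varepsilon)\sqrt m$. Put $b:=\lceil n/q\rceil$ and $h:=\min(b,q)$, so that $h\to\infty$.

Label the players by distinct pairs $(u,v)\in\{0,\dots,b-1\}\times\mathbb Z_q$. For all $\alpha,\beta\in\mathbb Z_q$ take the set of players with $v\equiv\alpha u+\beta\pmod q$. These $q^2$ sets have size at most $b$. They cover every pair of players whose first labels differ modulo $q$.

Each remaining pair lies in one of the $h$ groups determined by $u\bmod q$. A group has at most $q\lceil b/q\rceil\le b+q\le2bq/h$ players. Since $\lfloor b/2\rfloor\ge b/3$ for $b\ge2$, it can be split into $\lceil6q/h\rceil\le7q/h$ parts of size at most $\lfloor b/2\rfloor$. Add all unions of two parts of the same group. These are at most $25q^2/h$ further sets, each of size at most $b$.

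All pairs are now covered by at most $q^2(1+25/h)$ sets, and this number is eventually at most $m-1$. By Lemma 8.3,

$$\bar\rho(n,m)\le\frac b{n-b}=\frac{1+o(1)}q=\frac{1+o(1)}{(1-\varepsilon)\sqrt m}.$$

As $\varepsilon$ was arbitrary, the theorem follows. □
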